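# Answer Counting for Regular Path Queries under Guarded TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parameterized complexity of counting the answers to unions of conjunctive two-way regular path queries (UC2RPQs), on plain databases and under guarded ontologies with an arbitrary data schema. From every such query we compute a finite set of self-join free conjunctive queries whose counting problems, taken together, are equivalent to that of the query under Turing fpt-reductions. For recursively enumerable classes in which the arity of relation symbols and the total number of automaton states per query are bounded, this yields a classification: answer counting is in FPT, W[1]-equivalent, #W[1]-equivalent, #W[2]-hard, or #A[2]-equivalent. We thereby extend the classification of Feier, Lutz and Przybyłko from unions of conjunctive queries (UCQs) to navigational queries. The central step is an analogous equivalence for UCQs under a class of unguarded integrity constraints that includes transitivity and arbitrary role chains.

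## 1. Introduction

Languages for querying graph data combine two features: matching a finite pattern, and following paths of unbounded length. Their standard abstraction is the union of conjunctive two-way regular path queries (UC2RPQ). Such queries are also posed in the presence of an ontology, and they can be evaluated effectively when the ontology consists of guarded tuple-generating dependencies (TGDs) [BBMT26]. In this article, we ask for which classes of such queries the *number* of answers can be computed efficiently. By efficient we mean fixed-parameter tractable (FPT), with the size of query and ontology as the parameter.

Without paths, the question is well understood when arities are bounded. Chen and Mengel [CM15, CM16] and Dell, Roth and Wellnitz [DRW19] sort classes of unions of conjunctive queries (UCQs) into five cases, by means of four structural measures. Feier, Lutz and Przybyłko [FLP23] obtain the same five cases under guarded TGDs, used either as an ontology with full data schema or as integrity constraints. They ask what happens for restricted data schemas and for other classes of TGDs.

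Their lower bounds exploit that guarded TGDs are local: they never relate two constants of the database that were not already related. Paths lack this property. For a simple illustration, let $E^+$ denote reachability and consider

$$q_k(\bar x)=\exists y \bigwedge_{i\le k}E^+(x_i,y),\qquad q'_k(\bar x)=\exists y \bigwedge_{i\le k}\big(E^+(x_i,y)\wedge E^+(y,x_i)\big).$$

Both queries are stars. Counting is #W[2]-hard for the $q_k$. For $q'_k$, one merely adds up $|C|^k$ over the strongly connected components $C$ that contain a cycle. Thus path atoms can imply one another, and they can create equivalence relations whose classes behave like additional variables. A classification has to account for all such effects, for all regular languages, together with the cancellations caused by unions and by the ontology.

We prove three results.

1. From every UC2RPQ with a guarded ontology, one can compute finitely many self-join free conjunctive queries (CQs) that together have the same counting complexity (Theorem 4.1). Neither the data schema nor the arity is restricted.
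2. If the arity and the total number of automaton states per query are bounded, then these CQs have bounded arity. The five-case classification thus holds for all recursively enumerable classes of this kind, and it determines exactly which of them are in FPT, unless FPT = W[1] (Theorem 4.2). Queries built from a fixed finite set of path expressions meet the bound on states. To our knowledge, the result is new even for the empty ontology.
3. The first result also holds for UCQs under *layered* integrity constraints, which include transitivity and arbitrary role chains (Theorem 4.3).

The third result is the technical core. We read the constraints as a context-free grammar on the atoms of a query. An atom that occurs in its own derivations singles out a *region* of the query around each of its ends, and its truth depends only on the connected components of the data in which these regions are matched. We introduce one new variable per region and show that the constraints give no further algorithmic advantage. The first result follows by translating path queries into layered constraints. The second rests on a pumping argument that bounds the number of regions through a variable.

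Without a bound on the number of states, path queries over binary relations simulate CQs of unbounded arity (Section 8). In that case we obtain the equivalence with CQs, but no complete classification.

**Related Work.** The closest work is [FLP23]. Like it, we use the expansion of a UCQ into a linear combination of CQs and the marking technique of Chen and Mengel [CM15, CM16]; see also [CDM17]. Section 5.1 reproves these tools in the form that we need. Carmeli, Lutz and Przybyłko [CLP26] classify linear-time counting for CQs under full frontier-guarded TGDs and certain non-recursive TGDs. They also show that recursive TGDs can make a query easy although it has no equivalent acyclic form. Our treatment of local rules in Section 5.4 is a version of the flooding and filtering in [FLP23, CLP26].

For the evaluation of UC2RPQs, bounded semantic treewidth is known to give FPT algorithms [RBV17, FM22, FGM24]. We are not aware of an earlier classification for counting their answers. Enlarging atoms by variables that they determine is familiar from functional dependencies [CK20], and hypergraphs of unbounded arity also arise when counting patterns in digraphs of small outdegree [BLR23]. The pumping argument in Section 7 adapts an inequality of Pin and Weil [PW97] from the theory of regular languages.

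## 2. Preliminaries

**Databases.** A *schema* is a finite set of relation symbols of positive arity. An *instance* is a set of facts and a *database* is a finite instance. We write $\mathrm{adom}(I)$ for the set of constants of $I$. A fact or formula is *over* a set of constants if it uses no other constants. Homomorphisms, direct products and Gaifman graphs are defined as usual. Given positive integer weights $w$ on $\mathrm{adom}(D)$, the *clone* $D^w$ has the constants $(d,i)$ with $1\le i\le w(d)$, and all facts that project to facts of $D$.

**CQs and UCQs.** A CQ is a non-empty, constant-free conjunction of atoms together with a tuple $\bar x$ of its variables, the *answer variables*. The tuple may contain repetitions. We view conjunctions as databases. The answers on $D$ are the tuples $h(\bar x)$ for homomorphisms $h$ to $D$. A CQ is *self-join free* if no relation symbol occurs twice. A UCQ $q$ is a finite, possibly empty, union of CQs of equal arity. Its set of answers is $q(D)$ and their number is $\#q(D)$.

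**Path Queries.** A *walk* in an instance is a possibly empty sequence of consecutive binary facts, each traversed forwards or backwards. Its label is a word over the letters $R$ and $R^-$. A UC2RPQ $q$ comes with one finite automaton over these letters. For states $z,z'$, let $L_{z,z'}$ be the language of words that lead from $z$ to $z'$. The query is built like a UCQ, but may also use *path atoms* $L_{z,z'}(x,y)$, which ask for a walk from $x$ to $y$ with label in $L_{z,z'}$. A satisfying assignment of a disjunct is a *match*.

We write $\mathrm{st}(q)$ for the number of states. A query written with regular expressions is brought into this form by taking the disjoint union of one automaton per distinct expression, and distributing the choice of initial and final states over disjuncts.

**TGDs and the Chase.** A TGD is a constant-free rule $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ between non-empty conjunctions of atoms. It is *guarded* if some body atom contains all body variables, and *full* if $\bar z$ is empty. A *denial constraint* $\varphi\to\bot$ forbids homomorphisms from $\varphi$. For a set $\mathcal O$ of TGDs, the chase $\mathrm{ch}_{\mathcal O}(I)$ is a model of $\mathcal O$ that contains $I$ and maps homomorphically into every such model, fixing $\mathrm{adom}(I)$.

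**Ontology-Mediated Queries.** In this article, an *ontology-mediated query* (OMQ) is a triple $Q=(\mathcal O,\mathbf S,q)$ of a finite set of guarded TGDs, a *data schema*, and a UC2RPQ. Both $\mathcal O$ and $q$ may use symbols outside $\mathbf S$. For an $\mathbf S$-database $D$, the set $Q(D)$ consists of the answers to $q$ on $\mathrm{ch}_{\mathcal O}(D)$ that are over $\mathrm{adom}(D)$. Homomorphisms between databases preserve these answers. We use the following result of Baget et al. [BBMT26]: given guarded TGDs $\mathcal O$, a database $D$, and a Boolean conjunction of relational and path atoms, possibly with constants, it is decidable whether the conjunction holds in $\mathrm{ch}_{\mathcal O}(D)$.

**Parameterized Complexity.** *Fpt time* means time $f(\|Q\|)\cdot\|D\|^{O(1)}$ for a computable $f$. Hardness and equivalence for W[1], #W[1], #W[2] and #A[2] refer to Turing fpt-reductions, as in [DRW19, FLP23].

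## 3. The Classification Without Paths

We recall the known classification for CQs. The *treewidth* of a CQ is that of its Gaifman graph. Consider the connected components of the subgraph induced by the quantified variables. The *starsize* is the largest number of answer variables adjacent to one component. The *contract treewidth* is the treewidth of the graph induced by the answer variables, after turning the neighbours of each component into a clique. The *linked matching number* is the size of a largest matching between answer variables and quantified variables whose quantified ends are node-well-linked, see [DRW19]. Our proofs use these measures only through the next theorem.

**Theorem 3.1** ([CM15, DRW19]). *Let $\mathbb C$ be a recursively enumerable class of self-join free CQs of bounded arity, without repeated answer variables. Counting the answers to queries from $\mathbb C$ is*

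1. *in FPT if treewidth and contract treewidth are bounded on $\mathbb C$;*
2. *W[1]-equivalent if treewidth is unbounded and contract treewidth is bounded;*
3. *#W[1]-equivalent if contract treewidth is unbounded and starsize is bounded;*
4. *#W[2]-hard if starsize is unbounded;*
5. *#A[2]-equivalent if the linked matching number is unbounded.*

## 4. Problems Studied and Main Results

For a class $\mathbb Q$ of OMQs, $\mathsf{AnswerCount}(\mathbb Q)$ is the problem of computing $\#Q(D)$ from $Q\in\mathbb Q$ and a database $D$ over its data schema. The parameter is $\|Q\|$.

Suppose that each $Q$ is assigned a finite set $Q^\star$ of CQs. We say that $Q$ and $Q^\star$ are *interreducible* if there are two algorithms that receive $Q$ as part of their input and run in fpt time. The first computes $\#Q(D)$ with an oracle that counts answers to the CQs in $Q^\star$. The second computes $\#p(D)$, for $p\in Q^\star$ and any database $D$ over the schema of $p$, with an oracle that counts answers to $Q$. We put $\mathbb Q^\star=\bigcup_{Q\in\mathbb Q}Q^\star$.

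**Theorem 4.1.** *From an OMQ $Q$ with guarded ontology, arbitrary data schema and a UC2RPQ, one can compute a finite set $Q^\star$ of self-join free CQs such that $Q$ and $Q^\star$ are interreducible. Hence, for recursively enumerable $\mathbb Q$, the problems $\mathsf{AnswerCount}(\mathbb Q)$ and $\mathsf{AnswerCount}(\mathbb Q^\star)$ are equivalent under Turing fpt-reductions.*

The second statement follows from the first: given $p\in\mathbb Q^\star$, enumerate $\mathbb Q$ until some $Q$ with $p\in Q^\star$ appears.

**Theorem 4.2.** *Let $\mathbb Q$ be a recursively enumerable class of such OMQs in which the arity of relation symbols and the number $\mathrm{st}(q)$ of states are bounded. Then $\mathbb Q^\star$ has bounded arity, and the complexity of $\mathsf{AnswerCount}(\mathbb Q)$ is given by Points 1–5 of Theorem 3.1 with $\mathbb C=\mathbb Q^\star$. In particular, unless FPT = W[1], the problem is in FPT if and only if $\mathbb Q^\star$ has bounded treewidth and bounded contract treewidth.*

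The ontologies, the number of relation symbols and the number of path atoms may all be unbounded. The case $\mathrm{st}(q)=0$ with full data schema is the setting of [FLP23], apart from the nullary symbols and empty rule bodies that we have excluded.

We now turn to constraints. A *constraint-query specification* (CQS) is a triple $(\mathcal T,\mathbf S,q)$ with $\mathcal T$ a finite set of constraints and $q$ a UCQ, both over $\mathbf S$. The task is to compute $\#q(D)$ for databases $D$ that are promised to satisfy $\mathcal T$. Oracle calls must respect this promise.

We call $\mathcal T$ *layered* if it comes with a partition of $\mathbf S$ into *local symbols* and binary *chain symbols*, and each of its members is one of the following.

- A *local rule*: a full TGD whose head is a single local atom, such that the head has only one variable or all its variables occur in one local body atom.
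- A *chain rule* $\alpha_1\wedge\dots\wedge\alpha_m\wedge\psi\to R(y_0,y_m)$. Here $m\ge1$, $R$ is a chain symbol, and $y_0,\dots,y_m$ are distinct. Each $\alpha_i$ is $R_i(y_{i-1},y_i)$ or $R_i(y_i,y_{i-1})$ for some binary symbol $R_i$, and $\psi$ consists of unary atoms on the $y_i$.
- A denial constraint.

Transitivity, symmetry and all role inclusions $R_1\circ\dots\circ R_m\sqsubseteq R$, with or without inverses, are chain rules. No regularity condition is imposed on them.

**Theorem 4.3.** *From a CQS $Q$ with layered constraints, one can compute a finite set $Q^\star$ of self-join free CQs such that $Q$ and $Q^\star$ are interreducible.*

## 5. Querying Under Integrity Constraints

We prove Theorem 4.3. Fix a CQS $Q=(\mathcal T,\mathbf S,q)$ with $\mathcal T$ layered. In this section, a *model* is a database that satisfies $\mathcal T$. Models are closed under direct products, clones and induced subdatabases.

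### 5.1. From UCQs to Coloured Models

A *basic query* is a pair $p=(A,X)$ of a non-empty model $A$ and a set $X\subseteq\mathrm{adom}(A)$ such that every endomorphism of $A$ that fixes $X$ pointwise is an automorphism. We view $p$ as a CQ with answer variables $X$. An endomorphism that permutes $X$ is also an automorphism, since one of its powers fixes $X$ pointwise.

**Lemma 5.1.** *One can compute pairwise non-isomorphic basic queries $p_1,\dots,p_m$ and non-zero integers $c_i$ such that $\#q(D)=\sum_i c_i\cdot\#p_i(D)$ for all models $D$. On models, each $\#p_i$ can be computed in fpt time with an oracle for $Q$.*

*Proof.* By inclusion–exclusion, $\#q$ is an integer combination of counts of CQs. In each of them, drop repetitions from the answer tuple, chase with the TGDs of $\mathcal T$, and take the core relative to the answer variables. This does not change counts on models. A result that violates a denial constraint has count zero on all models and is deleted. The remaining results are basic queries. Merge isomorphic ones and delete those with coefficient zero.

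We claim that the functions $\#p_i$ are pairwise distinct on models. Let $p_i=(A_i,X_i)$. We have
$$\#p_j(A_i^w)=\sum_h\prod_{x\in X_j}w(h(x)),$$
where $h$ ranges over the answers to $p_j$ on $A_i$. This is a polynomial in the weights, and for $j=i$ it contains the monomial $\prod_{x\in X_i}w(x)$. If $\#p_i=\#p_j$, then some homomorphism $A_j\to A_i$ therefore maps $X_j$ bijectively onto $X_i$, and vice versa. Both compositions are automorphisms, so $p_i$ and $p_j$ are isomorphic.

The functions $\#p_i$ are non-zero and satisfy $\#p_i(D\times D')=\#p_i(D)\cdot\#p_i(D')$. By Dedekind's lemma, distinct non-zero multiplicative functions on a semigroup are linearly independent. By enumeration we thus find models $D_1,\dots,D_m$ for which the matrix $(\#p_i(D_j))_{i,j}$ is invertible. The equations
$$\#q(D\times D_j)=\sum_i c_i\cdot\#p_i(D)\cdot\#p_i(D_j)$$
then determine all $\#p_i(D)$. ∎

Fix a basic query $p=(A,X)$. We call the elements of $V=\mathrm{adom}(A)$ *vertices*. A *coloured model* is a model $D$ together with a homomorphism $\pi:D\to A$. A *solution* is a homomorphism $s:A\to D$ with $\pi\circ s=\mathrm{id}$. The *marked count* is the number of distinct restrictions $s|_X$ of solutions.

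**Lemma 5.2.** *Computing $\#p$ on models and computing marked counts of coloured models reduce to each other in fpt time.*

*Proof.* The value $\#p(D)$ is the marked count of $D\times A$, coloured by the second projection.

Conversely, let $(D,\pi)$ be given. Assign weight $w_v$ to all constants of colour $v$. Then $\#p(D^w)$ is a polynomial in the $w_v$ of degree at most $|X|$, which we interpolate from weights at most $|X|+1$. The coefficient of $\prod_{x\in X}w_x$ counts the restrictions $h|_X$ of homomorphisms $h:A\to D$ for which $\sigma=\pi\circ h$ permutes $X$. For such $h$, the map $\sigma$ is an automorphism and $s=h\circ\sigma^{-1}$ is a solution. All pairs of such an automorphism and a solution arise in this way, and $h|_X$ corresponds bijectively to $(\sigma|_X,s|_X)$. It remains to divide by the number of permutations of $X$ that extend to automorphisms of $A$. ∎

### 5.2. Regions

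Every binary fact $R(u,v)\in A$ has a *forward arc* from $u$ to $v$ and a *backward arc* from $v$ to $u$. They are distinct even if $u=v$. We write $a^-$ for the arc opposite to $a$. Facts and arcs are called local or chain according to their symbol. A *route* is a sequence of consecutive arcs.

A homomorphism from the body of a chain rule to $A$ determines a route $a_1\cdots a_m$. The image of the head is a fact of $A$; let $a$ be its forward arc. We introduce the *productions*
$$a\Rightarrow a_1\cdots a_m\qquad\text{and}\qquad a^-\Rightarrow a_m^-\cdots a_1^-,$$
and write $\Rightarrow^*$ for derivability in the resulting context-free grammar. We use four notions.

- An arc $a$ *reaches* $b$ if $a\Rightarrow^*\alpha b\beta$ for some $\alpha,\beta$.
- An arc $a$ is *redundant* if it derives a route none of whose arcs reaches $a$. Otherwise it is *essential*. By symmetry, $a$ is essential if and only if $a^-$ is.
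- The set $\mathrm{span}(a)$ consists of all vertices on routes derivable from $a$.
- The set $U_a$ consists of the source of $a$ and all vertices on routes $\alpha$ with $a\Rightarrow^*\alpha a\beta$ for some $\beta$.

**Lemma 5.3.**

1. *There is a derivation $a\Rightarrow^*\alpha a\beta$ in which the closed route $\alpha$ visits all of $U_a$. Here an empty $\alpha$ visits the source of $a$.*
2. *If $a\Rightarrow^*\alpha b\beta$ and $b$ reaches $a$, then $U_a=U_b$, and $\mathrm{span}(c)\subseteq U_a$ for every arc $c$ of $\alpha$.*
3. *If $a$ is essential and $a\Rightarrow a_1\cdots a_m$, then some $a_i$ is essential and reaches $a$.*

*Proof.* For Point 1, nest one derivation for each vertex of $U_a$.

For Point 2, let $b\Rightarrow^*\alpha'a\beta'$. Every derivation $b\Rightarrow^*\gamma b\delta$ gives $a\Rightarrow^*\alpha\gamma\alpha'a\beta'\delta\beta$. Hence $U_b\subseteq U_a$, and equality follows by symmetry. The arcs of $\alpha$ can be expanded further in this derivation, which gives the claim about spans.

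Suppose that Point 3 fails. Replace every $a_i$ that reaches $a$ by a route witnessing its redundancy. No arc of that route reaches $a$, since $a$ reaches $a_i$. The resulting route shows that $a$ is redundant. ∎

A *region* is a singleton $\{v\}$ or a set $U_a$ with $a$ essential. For $Y\subseteq V$, let ${\uparrow}Y$ be the set of regions that contain $Y$, and let $N(Y)$ be the set of regions that meet $Y$. We write ${\uparrow}v$ for ${\uparrow}\{v\}$.

**Definition 5.4.** The *flattening* $p^\flat$ is the CQ whose variables are the regions and whose answer variables are those in $N(X)$. It has the following atoms, each with a fresh relation symbol:

- (a) an atom on ${\uparrow}v$ for every vertex $v$;
- (b) an atom on $N(Y)$ for every local fact of $A$, where $Y$ is its set of vertices;
- (c) an atom on ${\uparrow}U_a\cup{\uparrow}U_{a^-}$ for every chain fact of $A$ whose forward arc $a$ is essential.

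We define $Q^\star=\{p_1^\flat,\dots,p_m^\flat\}$, with the $p_i$ from Lemma 5.1.

**Example 5.5.** Let $\mathbf S=\{R\}$ and let $\mathcal T$ state that $R$ is transitive. Then $U_a$ is the strongly connected component of the source of $a$. An arc is essential if it stays inside a component or joins two components with no third one between them. So $p^\flat$ is the Hasse diagram of the order on the components, with the members of each non-singleton component attached to it as leaves. A component is an answer variable as soon as it contains one.

For the query $q_k$ from the introduction, with $R$ in place of $E^+$, we get a star with a quantified centre. For $q'_k$, the centre becomes an answer variable. Theorem 3.1 gives the complexities claimed there.

It remains to show that computing marked counts for $p$ is equivalent to computing $\#p^\flat$ on unrestricted databases.

### 5.3. Upper Bound

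**Lemma 5.6.** *From a coloured model $D$ one can construct in fpt time a database $D^\flat$ such that $\#p^\flat(D^\flat)$ is the marked count of $D$.*

*Proof.* First delete every constant that lacks a unary fact which $A$ has at its colour. We still have a model, with the same solutions. Let $D_v$ be the set of constants of colour $v$. For an arc $a$ from $u$ to $v$, let $D_a\subseteq D_u\times D_v$ be the relation given by its symbol and direction. For a route $\alpha$, let $D_\alpha$ be the composition of these relations, which is the identity if $\alpha$ is empty. Since $D$ satisfies the chain rules,
$$a\Rightarrow^*\alpha\quad\text{implies}\quad D_\alpha\subseteq D_a.\tag{1}$$

Next we establish path consistency [Mon74]. By repeated deletion, compute the largest family of relations $M_{uv}\subseteq D_u\times D_v$ such that for all $u,v,w\in V$ and all arcs $a$ from $u$ to $v$,
$$M_{vv}\subseteq\mathrm{id},\qquad M_{vu}=M_{uv}^{-1},\qquad M_{uv}\subseteq D_a,\qquad M_{uw}\subseteq M_{uv}\circ M_{vw}.$$
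Every solution $s$ satisfies $(s(u),s(v))\in M_{uv}$. Moreover, $M_{uv}\subseteq D_\gamma$ for every route $\gamma$ from $u$ to $v$.

Call $d\in D_v$ *live* if $(d,d)\in M_{vv}$. All constants that occur in the relations $M_{uv}$ are live. For a region $W$, let $\sim_W$ be the equivalence relation on live constants with colour in $W$ that is generated by the $M_{uv}$ with $u,v\in W$. For singleton regions, this is the identity.

*Claim. Let $a$ be an essential arc from $u$ to $v$, and let $d,d'\in D_u$ and $e\in D_v$ be live. If $(d,e)\in D_a$ and $d'\sim_{U_a}d$, then $(d',e)\in D_a$.*

Take $\alpha,\beta$ from Lemma 5.3(1). If $\alpha$ is empty, then $d'=d$. Otherwise, there is a sequence $d'=d_0,\dots,d_\ell=d$ whose colours lie on $\alpha$ and whose consecutive members are related by $M$. Choose for each $d_j$ a position of its colour on the cyclic route $\alpha$, using the starting position for $d_0$ and $d_\ell$. Then $(d_j,d_{j+1})\in D_\gamma$, where $\gamma$ follows $\alpha$ cyclically from one chosen position to the next. These routes concatenate to $\alpha^i$ for some $i\ge0$. Thus $(d',d)\in D_{\alpha^i}$. As $e$ is live, also $(e,e)\in D_{\beta^i}$. The claim follows from $a\Rightarrow^*\alpha^ia\beta^i$ and (1).

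For live $d\in D_v$, let $t_d$ be the assignment on ${\uparrow}v$ that maps each $W$ to the $\sim_W$-class of $d$. We interpret the atoms of $p^\flat$ by the following assignments, omitting unions that are not functions:

- (a) for a vertex $v$, all $t_d$ with $d\in D_v$ live;
- (b) for a local fact $R(v_1,\dots,v_j)$, all $t_{d_1}\cup\dots\cup t_{d_j}$ with $R(d_1,\dots,d_j)\in D$ and each $d_i\in D_{v_i}$ live;
- (c) for an essential forward chain arc $a$, all $t_d|_{{\uparrow}U_a}\cup t_e|_{{\uparrow}U_{a^-}}$ with $(d,e)\in D_a$ and $d,e$ live.

This defines $D^\flat$. If $s$ is a solution, then $s(u)\sim_Ws(v)$ whenever $u,v\in W$. Hence $t=\bigcup_vt_{s(v)}$ is a function, and it is a match of $p^\flat$.

Conversely, let $t$ be a match. By (a), $t|_{{\uparrow}v}=t_{s(v)}$ for a unique live $s(v)\in D_v$. By (b), $s$ preserves local facts. For an essential chain arc $a$ from $u$ to $v$, (c) gives a live pair $(d,e)\in D_a$ with $d\sim_{U_a}s(u)$ and $e\sim_{U_{a^-}}s(v)$. Applying the claim to $a$ and then to $a^-$ yields $(s(u),s(v))\in D_a$. A redundant arc derives a route each of whose arcs reaches strictly fewer arcs than it does. So $s$ also satisfies the redundant arcs, by induction and (1).

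Solutions and matches are therefore in bijection, and $s|_X$ and $t|_{N(X)}$ determine each other. ∎

### 5.4. Lower Bound

**Lemma 5.7.** *From a database $D^\flat$ over the schema of $p^\flat$ one can construct in fpt time a coloured model $D$ whose marked count is $\#p^\flat(D^\flat)$.*

*Proof.* Let $\mathcal Y$ be the set of variables of an atom of $p^\flat$. We write $\mathrm{Sat}(\mathcal Y)$ for the set of assignments on $\mathcal Y$ that satisfy in $D^\flat$ every atom whose variables lie in $\mathcal Y$. There are at most $|D^\flat|$ such assignments.

The constants of colour $v$ are copies of the members of $\mathrm{Sat}({\uparrow}v)$. For a local fact $R(v_1,\dots,v_j)\in A$ with vertex set $Y$, put into $D$ the facts
$$R(t|_{{\uparrow}v_1},\dots,t|_{{\uparrow}v_j}),\qquad t\in\mathrm{Sat}(N(Y)).$$
For a chain fact $R(u,v)\in A$ with forward arc $a$, and constants $d,e$ of colours $u,v$, put $R(d,e)$ into $D$ if

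- (i) $d(W)=e(W)$ for all regions $W\supseteq\mathrm{span}(a)$, and
- (ii) in case $a$ is essential, $d|_{{\uparrow}U_a}\cup e|_{{\uparrow}U_{a^-}}\in\mathrm{Sat}({\uparrow}U_a\cup{\uparrow}U_{a^-})$.

Both conditions are symmetric, so they describe backward arcs in the same way. Binary local facts of $D$ satisfy (i) as well.

*$D$ is a model.* The colouring is a homomorphism to $A$. So $D$ satisfies the denial constraints, and every match of a rule body projects to a match in $A$ whose head is in $A$. For a local rule, the values of all head variables are restrictions of one assignment. This is either the assignment behind the local body atom that contains them, or the value of the only head variable. Restricting it produces the head fact.

Now let a chain rule be matched at $d_0,\dots,d_m$, with production $a\Rightarrow a_1\cdots a_m$. Since $\mathrm{span}(a_i)\subseteq\mathrm{span}(a)$ for all $i$, the pair $(d_0,d_m)$ satisfies (i). If $a$ is essential, take $a_i$ from Lemma 5.3(3). It is a chain arc, since local arcs reach only themselves. By Lemma 5.3(2), $U_{a_i}=U_a$ and the spans of $a_1,\dots,a_{i-1}$ lie in $U_a$. By (i), $d_0$ and $d_{i-1}$ thus agree on ${\uparrow}U_a$. The reversed production shows likewise that $U_{a_i^-}=U_{a^-}$ and that $d_m$ and $d_i$ agree on ${\uparrow}U_{a^-}$. So (ii) for $a$ and $(d_0,d_m)$ is the same statement as (ii) for $a_i$ and $(d_{i-1},d_i)$, which holds.

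*The count is correct.* A match $t$ of $p^\flat$ gives the solution $s(v)=t|_{{\uparrow}v}$. Conversely, let $s$ be a solution and $W$ a region. By Lemma 5.3(1,2), some route visits all of $W$ and uses only arcs whose spans lie in $W$. By (i), the value $t(W)=s(v)(W)$ does not depend on the choice of $v\in W$. The assignment $t$ satisfies the atoms (a) and (b) by construction, and the atoms (c) by (ii). Again we have a bijection under which $s|_X$ and $t|_{N(X)}$ determine each other. ∎

Theorem 4.3 follows from Lemmas 5.1, 5.2, 5.6 and 5.7.

## 6. Proof of Theorem 4.1

Fix an OMQ $Q=(\mathcal O,\mathbf S,q)$ of arity $k$. We construct a CQS with layered constraints that has the same counting complexity. Each of its facts stands for a small $\mathbf S$-database. Let $r\ge2$ bound the arity of the symbols in $Q$, let $n$ bound the number of variables plus atoms of each disjunct of $q$, and write $\mathrm{ch}$ for $\mathrm{ch}_{\mathcal O}$.

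### 6.1. Tests and Gadgets

An *$m$-test* is a Boolean conjunction of relational and path atoms, over the symbols and states of $Q$, that may contain constants and has at most $m$ variables. Facts are $0$-tests. Substituting a candidate answer into a disjunct of $q$ gives an $n$-test. Up to renaming variables, there are finitely many $m$-tests over a given finite set of constants.

A *part* is an instance with a non-empty tuple of at most $r$ distinct constants, its *terminals*. We *glue* parts by taking disjoint copies and identifying some terminals. The images of terminals are *joints*, and all other constants are *interior*. A *gadget* is a part $B$ that is an $\mathbf S$-database. We regard $\mathrm{ch}(B)$ as a part with the same terminals.

**Lemma 6.1.** *Let $U$ be glued from parts $K_1,\dots,K_m$. Let $\psi$ be a test over the joints with a match in $U$ that sends $n_i$ variables to the interior of $K_i$. Let $g$ map the joints to constants of an instance $K$. Suppose that, for each $i$, every $n_i$-test over the terminals that holds in $K_i$ holds in $K$ after applying $g$. Then $g(\psi)$ holds in $K$.*

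*Proof.* Choose a walk and a run of the automaton for each path atom, and cut the walks at all joints. Each segment, and the image of each relational atom, comes from a single $K_i$. An end of a segment is a terminal or the image of a variable sent to the interior.

For each $i$, form a test from the relational atoms that come from $K_i$, and from one atom $L_{z,z'}$ for each segment in $K_i$, where $z,z'$ are the states at its ends. This is an $n_i$-test that holds in $K_i$, so its image has a match in $K$. These tests have disjoint variables. Combine their matches, use $g$ for the variables sent to joints, and concatenate the segments. ∎

Guardedness enters through a simple observation. Suppose that several models of $\mathcal O$ pairwise agree on the facts over their common constants. Then their union is a model, since a match of a rule body lies in any of the models that contains its guard.

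For an $\mathbf S$-database $D$, a gadget $B$ is *faithful* to a tuple $\bar c$ of distinct constants if the following holds when its terminals are read as $\bar c$. The instances $\mathrm{ch}(B)$ and $\mathrm{ch}(D)$ have the same facts over $\bar c$, and every $n$-test over $\bar c$ that holds in $\mathrm{ch}(B)$ holds in $\mathrm{ch}(D)$.

**Lemma 6.2.** *One can compute a finite set $\mathcal G$ of gadgets such that, given $D$, one can find in fpt time for each fact of $D$ a gadget in $\mathcal G$ that is faithful to the constants of that fact.*

*Proof.* The *type* of $B$ is the set of pairs $(F,\psi)$, with $F$ a set of facts and $\psi$ an $n$-test, both over the terminals, such that $\psi$ holds in $\mathrm{ch}(B\cup F)$. Types are computable, and there are finitely many.

Start $\mathcal G$ with all single facts, taking all their constants as terminals. For $B,B'\in\mathcal G$, glue $B'$ to $B$ along any partial bijection between terminals, and keep the terminals of $B$. Add the result if its type is new, and repeat until nothing is added.

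Let $D$ be given. For $f\in D$, let $\bar c_f$ list its constants and let $F_f$ be the set of facts of $\mathrm{ch}(D)$ over $\bar c_f$. We maintain gadgets $B_f\in\mathcal G$, with terminals read as $\bar c_f$, subject to this invariant:

> $f\in\mathrm{ch}(B_f)$, and every $n$-test over $\bar c_f$ that holds in $\mathrm{ch}(B_f\cup F_f)$ holds in $\mathrm{ch}(D)$.

Initially $B_f=\{f\}$. Suppose that some fact over the common constants of $f$ and $f'$ is in $\mathrm{ch}(B_{f'})$ but not in $\mathrm{ch}(B_f)$. Glue $B_{f'}$ to $B_f$ along these constants, obtaining $B''$, and replace $B_f$ by a gadget in $\mathcal G$ of the same type as $B''$.

This preserves the invariant. Indeed, the facts of $\mathrm{ch}(B_f\cup F_f)$ over $\bar c_f$ are exactly $F_f$, and likewise for $f'$. Gluing the two chases therefore gives a model of $\mathcal O$ that contains $B''\cup F_f$. By Lemma 6.1, all $n$-tests over $\bar c_f$ that hold in this model hold in $\mathrm{ch}(D)$. Finally, the invariant depends only on the type.

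Each step enlarges the set of facts of some $\mathrm{ch}(B_f)$ over $\bar c_f$, so the process ends in fpt time. At the end, the instances $\mathrm{ch}(B_f)$, glued along $D$, agree on the facts over common constants. Their union is a model that contains $D$, and hence contains every $F_f$. It follows that $F_f\subseteq\mathrm{ch}(B_f)$, so $B_f$ is faithful. ∎

### 6.2. Constructing the Constraints

We build a schema $\mathbf S^+$ in which every symbol $P$ has a gadget $B_P$ with one terminal per argument. Put $K_P=\mathrm{ch}(B_P)$. For a chain symbol $P$, the two terminals will have distance at least three in the Gaifman graph of $B_P$. The same is then true in $K_P$, because a guarded chase step does not shorten distances between existing constants.

Let $I$ be an $\mathbf S^+$-database. The $\mathbf S$-database $\mathrm{real}(I)$ is obtained by attaching a copy of $B_P$ at $\bar c$ for every $P(\bar c)\in I$. The instance $K(I)$ is obtained in the same way from the parts $K_P$.

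A *face* of a local fact is a non-empty set of its positions. A face of a chain fact is a single position. The *trace* of a face of $P(\bar c)$ is the set of facts of $K_P$ over the corresponding terminals, written with the constants from $\bar c$. We call $I$ *coherent* if no local fact repeats a constant and any two faces with the same set of constants have the same trace.

Incoherence is witnessed by at most two facts, and it is preserved by homomorphisms. So coherence is expressed by finitely many denial constraints, which are computable.

**Lemma 6.3.** *If $I$ is coherent, then $K(I)$ is a model of $\mathcal O$, and it satisfies the same tests over $\mathrm{adom}(I)$ as $\mathrm{ch}(\mathrm{real}(I))$.*

*Proof.* Consider a match of a rule body in $K(I)$. Its guard comes from a fact $\alpha$ in one copy of some $K_P$. Gluing is injective on the constants of $\alpha$, and any non-empty set of terminals in $\alpha$ forms a face. We show that every other fact $\beta$ of the match comes from a fact of this copy over the constants of $\alpha$.

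If $\beta$ contains only joints, this follows from coherence. If $\beta$ contains an interior constant $c$, then it comes from the same copy. The claim could then fail only if $P$ is a chain symbol whose terminals were identified, with one terminal in $\alpha$ and the other in the preimage of $\beta$. Both terminals would be adjacent to $c$, which is impossible.

So the match lifts to $K_P$, where the head is satisfied. For the second statement, note that $K(I)$ contains $\mathrm{real}(I)$ and maps homomorphically into its chase, fixing $\mathrm{adom}(I)$. ∎

For gadgets with equally many terminals, write $B\preceq B'$ if their chases have the same facts over the terminals and every $n$-test over the terminals that holds in $\mathrm{ch}(B)$ holds in $\mathrm{ch}(B')$. Write $B\approx B'$ if also $B'\preceq B$. These relations are decidable and $\approx$ has finitely many classes.

A *pattern* is a pair $(\varphi,\bar y)$ of one of two kinds:

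- (P1) $\varphi$ is a single atom with distinct variables, and $\bar y$ is one of them or, if the atom is local, a pair of distinct ones;
- (P2) $\varphi$ is a coherent body of a chain rule with $m=3$, and $\bar y=(y_0,y_3)$.

Its gadget $\langle\varphi,\bar y\rangle$ is $\mathrm{real}(\varphi)$ with terminals $\bar y$. A symbol *fits* the pattern if it has arity $|\bar y|$ and is a local symbol in case (P1), a chain symbol in case (P2).

Start $\mathbf S^+$ with one local symbol for each gadget in $\mathcal G$. While some pattern has no fitting symbol $P$ with $B_P\approx\langle\varphi,\bar y\rangle$, add a fitting symbol with $B_P=\langle\varphi,\bar y\rangle$. This process terminates. In (P2), every path from $y_0$ to $y_3$ passes through $y_1$ and $y_2$, so chain symbols satisfy the distance requirement.

Let $\mathcal T$ consist of the denial constraints for coherence and all rules
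$$\varphi\to P(\bar y)\qquad\text{where $P$ fits the pattern $(\varphi,\bar y)$ and } B_P\preceq\langle\varphi,\bar y\rangle .$$
This set is layered. Let $q^+$ be the union of all CQs over $\mathbf S^+$, given by a database $A$ and an answer tuple $\bar x$, that have at most $(r+3)n$ variables and satisfy $\bar x\in Q(\mathrm{real}(A))$.

### 6.3. The Reductions

**Lemma 6.4.** *Every database $I$ that satisfies $\mathcal T$ has $q^+(I)=Q(\mathrm{real}(I))\cap\mathrm{adom}(I)^k$.*

*Proof.* A homomorphism $A\to I$ extends to a homomorphism $\mathrm{real}(A)\to\mathrm{real}(I)$. This gives the inclusion from left to right.

For the converse, let $\bar c$ belong to the right-hand side. By Lemma 6.3, some disjunct of $q$ has a match in $K(I)$ with answer $\bar c$. We select $I_0\subseteq I$ with at most $(r+3)n$ constants such that the match is valid in $K(I_0)$. By Lemma 6.3, $I_0$ with answer tuple $\bar c$ is then a disjunct of $q^+$.

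For each variable and each relational atom, select a fact whose part contains its image. Now consider the walk for a path atom. If it meets no joint, then it lies in a selected part. Otherwise, the same is true of its portions before the first and after the last joint. It suffices to support the middle portion by facts over at most three constants.

Cut the middle portion at all joints. Each segment lifts to a walk between terminals of some $K_P$. If it returns to its starting terminal, then a rule for (P1) provides a unary fact of $I$ whose part has a closed walk at its terminal with the same change of state. Otherwise, there is a binary fact of $I$ whose part has such a walk between its two terminals. This is the fact itself if $P$ is a chain symbol, and is provided by (P1) if $P$ is local.

We obtain a sequence of unary and binary steps with matching constants and states. Suppose that it has at least three binary steps. Take three consecutive ones together with the unary steps between them, and write them as a chain body $\varphi$ with distinct variables. It maps to $I$ and is thus coherent. Choose a chain symbol $R$ with $B_R\approx\langle\varphi,(y_0,y_3)\rangle$. Then $K_R$ has a walk between its terminals with the combined change of state, and $I$ contains the corresponding $R$-fact. Replace the steps by this one step.

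Eventually at most two binary steps remain. The sequence then involves at most three constants, and we select its facts. ∎

**Lemma 6.5.** *From an $\mathbf S$-database $D$ one can construct in fpt time a database $D^+$ that satisfies $\mathcal T$ and has $q^+(D^+)=Q(D)$.*

*Proof.* Call an $\mathbf S^+$-fact $P(\bar c)$ over $\mathrm{adom}(D)$ *faithful* if

- it repeats no constant in case $P$ is local,
- the trace of each face is the set of facts of $\mathrm{ch}(D)$ over the constants of that face, and
- every $n$-test over the terminals that holds in $K_P$ holds in $\mathrm{ch}(D)$ at $\bar c$.

Sets of faithful facts are coherent. The rules of $\mathcal T$ derive only faithful facts from faithful facts. For (P1) this is immediate from the definition of $\preceq$. For (P2), let $h$ map $\varphi$ to faithful facts. By Lemma 6.3 we may use $K(\varphi)$ in place of $\mathrm{ch}(\mathrm{real}(\varphi))$. By coherence, its facts over $y_0$ and over $y_3$ are the required traces. The condition on tests follows from Lemma 6.1 with $g=h$.

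Lemma 6.2 gives a faithful local fact on the constants of each fact of $D$. Let $D^+$ be the chase of these facts with the TGDs of $\mathcal T$. It satisfies $\mathcal T$ and has the same constants as $D$. It is computed in fpt time, since derived facts have arity at most two and every rule body is a single atom or has four variables.

The instance $K(D^+)$ is a model of $\mathcal O$ that contains $D$. So it satisfies every test over $\mathrm{adom}(D)$ that holds in $\mathrm{ch}(D)$. For $n$-tests, the converse holds by faithfulness and Lemma 6.1. Lemmas 6.3 and 6.4 now give $q^+(D^+)=Q(D)$. ∎

For the opposite reduction, we must discard answers that use interior constants. We interpolate as in [FLP23, Section 5], taking into account that a query can force answer variables to be equal.

**Lemma 6.6.** *Given an $\mathbf S$-database $J$ and $Y\subseteq\mathrm{adom}(J)$, one can compute $\#(Q(J)\cap Y^k)$ in fpt time with an oracle for $Q$.*

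*Proof.* For $j\ge1$, let $J_j$ consist of $j$ copies of $J$ that share exactly the constants in $Y$. A $k$-tuple over $J_j$ is described by a tuple over $J$, a partition of its positions with entries outside $Y$, and an injective assignment of copies to the blocks. Every map between indices of copies induces a homomorphism $J_j\to J_{j'}$. So being an answer depends only on the first two components of the description. Hence
$$\#Q(J_j)=\sum_{b=0}^kN_b\cdot j(j-1)\cdots(j-b+1),$$
where the $N_b$ do not depend on $j$ and $N_0=\#(Q(J)\cap Y^k)$. Interpolate from $j=1,\dots,k+1$ and evaluate at $0$. ∎

By Lemma 6.5, counting for $Q$ reduces to counting for the CQS $(\mathcal T,\mathbf S^+,q^+)$. Lemmas 6.4 and 6.6 give the opposite reduction. We let $Q^\star$ be the set that Theorem 4.3 assigns to this CQS. This proves Theorem 4.1.

## 7. Proof of Theorem 4.2

The schema $\mathbf S^+$ grows with both the ontology and the query. We show that the arity of the flattenings nevertheless depends only on $r$ and $\mathrm{st}(q)$. Fix a basic query $(A,X)$ for the constraints $\mathcal T$ of Section 6.2. Note that $A$ is coherent.

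For an arc $a$ with symbol $P$, order the terminals of $K_P$ according to the direction of $a$. At each terminal, attach the parts of all unary facts that $A$ has at the corresponding vertex. Call the result $K_a$. For a non-empty route $\alpha$, let $K_\alpha$ be obtained by gluing the parts of its arcs in series, with the two outer terminals as its terminals.

For routes with the same ends, write $\alpha\le\delta$ if every $n$-test over the terminals that holds in $K_\alpha$ holds in $K_\delta$. By Lemma 6.1, this preorder is compatible with concatenation.

**Lemma 7.1.** *Let $a$ be a chain arc. If $a\Rightarrow^*\delta$, then $a\le\delta$. The converse holds if $\delta$ has odd length at least three.*

*Proof.* By symmetry it suffices to treat forward arcs. For a route $\delta$ of length three, let $\varphi_\delta$ be the chain body that has an atom for each arc, and all unary atoms that $A$ has at the four visited vertices. It maps to $A$ and is thus coherent. The parts $K(\varphi_\delta)$ and $K_\delta$ differ only by duplicates of unary parts, so they satisfy the same tests over the terminals.

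Let $P$ be the symbol of $a$. A production $a\Rightarrow\delta$ stems from a rule whose body is contained in $\varphi_\delta$. Hence the $n$-tests true in $K_P$ are true in $K_\delta$. The unary parts of $K_a$ also occur in $K_\delta$, so Lemma 6.1 gives $a\le\delta$. The first claim follows by induction on derivations.

Conversely, let $a\le\delta$. If $\delta$ has length three, then $B_P\preceq\langle\varphi_\delta,(y_0,y_3)\rangle$. Here the facts over the terminals agree because $A$ is coherent and neither side has a fact with both terminals. So $a\Rightarrow\delta$.

If $\delta$ is longer, write $\delta=\delta_0\delta'$ with $\delta_0$ of length three. Since $A$ satisfies $\mathcal T$, it has a chain arc $b$ with $b\Rightarrow\delta_0$ whose gadget is equivalent under $\approx$ to that of $\varphi_{\delta_0}$. Then $\delta_0\le b$ and thus $a\le b\delta'$. By induction, $a\Rightarrow^*b\delta'\Rightarrow\delta$. ∎

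The *profile* $c(\alpha)$ of a non-empty route is the set of path atoms $L_{z,z'}(s_i,s_j)$, with $i,j\in\{1,2\}$, that hold between the terminals $s_1,s_2$ of $K_\alpha$. There are at most $\mu=2^{4\,\mathrm{st}(q)^2}$ profiles. Cutting walks at the three joints shows that $c(\alpha\delta)$ depends only on $c(\alpha)$ and $c(\delta)$. We write it as their product. Since there are finitely many profiles, every closed route has a power whose profile $e$ is *idempotent*, that is, $ee=e$.

**Lemma 7.2.** *Let $\alpha$ and $\gamma$ be closed routes at the same vertex with the same idempotent profile, and let $\alpha$ have length at least two. Then $\alpha^{n+1}\le\alpha^{n+1}\gamma\alpha^{n+1}$.*

*Proof.* Consider a match of an $n$-test in $K_{\alpha^{n+1}}$. Among the $n+1$ copies of $K_\alpha$, some copy has no variable in its interior, say the $i$-th. Replacing it by $K_\delta$ with $\delta=\alpha^{n+2-i}\gamma\alpha^i$ yields $K_{\alpha^{n+1}\gamma\alpha^{n+1}}$.

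The parts $K_\alpha$ and $K_\delta$ have the same profile. They also have the same facts over the terminals, since $A$ is coherent and neither has a fact with both terminals. So they satisfy the same $0$-tests over the terminals, and Lemma 6.1 applies. ∎

**Lemma 7.3.** *Every vertex of $A$ lies in at most $\mu^2+1$ regions.*

*Proof.* For a vertex $u$ and an idempotent profile $e$, let $U(u,e)$ be the set of vertices on non-empty closed routes at $u$ with profile $e$. We first show that every region $U_a$ with at least two elements has this form.

Let $u$ be the source of $a$, and take $a\Rightarrow^*\alpha a\beta$ from Lemma 5.3(1). Then $\alpha$ is non-empty and $a$ is a chain arc. By iterating the derivation, we may assume that $e=c(\alpha)$ is idempotent and that $\alpha$ and $\beta$ have even length. Clearly $U_a\subseteq U(u,e)$. Let $\gamma$ be any closed route at $u$ with profile $e$. Lemmas 7.1 and 7.2 give
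$$a\ \le\ \alpha^{n+1}a\beta^{n+1}\ \le\ \alpha^{n+1}\gamma\gamma\,\alpha^{n+1}a\beta^{n+1}.$$
The last route has odd length, so it is derivable from $a$. Hence the vertices of $\gamma$ lie in $U_a$, and $U_a=U(u,e)$.

Now fix a vertex $v$. If $v\in U(u,e)$, then there are non-empty routes $\gamma_1$ from $u$ to $v$ and $\gamma_2$ from $v$ to $u$ with $c(\gamma_1\gamma_2)=e$. To find them, repeat a witnessing closed route three times and split its middle copy at $v$.

We claim that the pair $(c(\gamma_1),c(\gamma_2))$ determines the set $U(u,e)$. Suppose that $v\in U(u',e')$ has routes $\gamma_1',\gamma_2'$ with the same pair of profiles. Then $e'=e$. For every closed route $\delta$ at $u'$ with profile $e$, the route
$$(\gamma_1\gamma_2')\,\delta\,(\gamma_1'\gamma_2)$$
is closed at $u$ and has profile $eee=e$. So $U(u',e)\subseteq U(u,e)$, and equality holds by symmetry. Thus $v$ lies in at most $\mu^2$ regions other than $\{v\}$. ∎

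By Definition 5.4, every atom in $Q^\star$ has arity at most
$$r\cdot\big(2^{8\,\mathrm{st}(q)^2}+1\big).$$
Under the assumptions of Theorem 4.2, $\mathbb Q^\star$ is therefore a recursively enumerable class of self-join free CQs of bounded arity. The five cases follow from Theorems 3.1 and 4.1. Every class outside Point 1 falls under one of Points 2–4 and is thus W[1]-hard. This proves Theorem 4.2.

## 8. Unboundedly Many States

Theorem 4.2 bounds the total number of states in a query. If only the automata of the individual path atoms are bounded, then CQs of unbounded arity can be simulated, already without an ontology.

**Proposition 8.1.** *Let $p$ be a self-join free CQ without quantified variables in which no atom repeats a variable and every atom has a variable that occurs in no other atom. One can construct a conjunctive path query $p'$ over unary and binary symbols, each of whose path atoms is given by a one-state automaton, such that counting for $p$ and for $p'$ reduce to each other by count-preserving polynomial-time reductions.*

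*Proof.* For each atom $\alpha$ of $p$, the query $p'$ has an answer variable $x_\alpha$ and the atom $P_\alpha(x_\alpha)$. For each variable $v$ shared by distinct atoms $\alpha$ and $\beta$, it has the path atom $(E_v+E_v^-)^*(x_\alpha,x_\beta)$.

Given a database for $p$, create a constant $f$ with $P_\alpha(f)$ for each fact $f$ that uses the symbol of $\alpha$. Add $E_v(f,(v,d))$ whenever $f$ gives the value $d$ to $v$. The answers to $p'$ are the choices of one fact per atom that agree on shared variables. They correspond bijectively to the answers to $p$.

Given a database for $p'$, create a fact for $\alpha$ from each $P_\alpha(c)$. It gives the value $c$ to the variables that occur only in $\alpha$, and gives each shared variable $v$ the connected component of $c$ with respect to $E_v$. The answers again correspond bijectively. ∎

A classification for all UC2RPQs would thus include one for these CQs, whose hypergraphs are arbitrary apart from the private variables. Conversely, Theorem 4.1 transfers any classification of self-join free CQs up to Turing fpt-reductions to all our OMQs.

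Partial results transfer too. Marx [Mar13] shows that constraint satisfaction over a recursively enumerable class of hypergraphs of unbounded submodular width is not in FPT, unless the exponential time hypothesis fails. Under that hypothesis, $\mathsf{AnswerCount}(\mathbb Q)$ is therefore not in FPT whenever $\mathbb Q$ is recursively enumerable and $\mathbb Q^\star$ has unbounded submodular width.

## 9. Conclusions

Counting the answers to a UC2RPQ under a guarded ontology is equivalent to counting the answers to a computable finite set of self-join free CQs. For recursively enumerable classes with bounded arity and a bounded number of automaton states, the five cases known for CQs carry over, and the FPT cases are determined exactly unless FPT = W[1]. Like Theorem 3.1, the classification gives only a lower bound when starsize is unbounded and the linked matching number is bounded.

Several questions remain. Our construction of $Q^\star$ is effective but very expensive, and it would be useful to determine its structural measures more directly. For layered constraints, we do not know which fixed sets of chain rules lead to flattenings of bounded arity. Finally, layering forbids rules that intersect two chain relations. Such rules would be needed to treat queries in which conjunctions of paths occur under a transitive closure.

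## References

- [BBMT26] J.-F. Baget, M. Bienvenu, M.-L. Mugnier, M. Thomazo. Answering path queries under linear and guarded existential rules. *J. Artif. Intell. Res.* 86, Article 41, 2026.
- [BLR23] M. Bressan, M. Lanzinger, M. Roth. The complexity of pattern counting in directed graphs and the role of the outdegree. *Proc. STOC*, 2023.
- [CDM17] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *Proc. STOC*, 2017.
- [CK20] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. *Theory Comput. Syst.* 64, 2020.
- [CLP26] N. Carmeli, C. Lutz, M. Przybyłko. Let's play tag: Linear time evaluation of conjunctive queries under TGD constraints. arXiv:2603.18709, 2026.
- [CM15] H. Chen, S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. *Proc. ICDT*, 2015.
- [CM16] H. Chen, S. Mengel. Counting answers to existential positive queries: A complexity classification. *Proc. PODS*, 2016.
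- [DRW19] H. Dell, M. Roth, P. Wellnitz. Counting answers to existential questions. *Proc. ICALP*, 2019. Full version: arXiv:1902.04960.
- [FGM24] C. Feier, T. Gogacz, F. Murlak. Evaluating graph queries using semantic treewidth. *Proc. ICDT*, 2024.
- [FLP23] C. Feier, C. Lutz, M. Przybyłko. Answer counting under guarded TGDs. *Log. Methods Comput. Sci.* 19(3):16, 2023.
- [FM22] D. Figueira, R. Morvan. Semantic tree-width and path-width of conjunctive regular path queries. arXiv:2212.01679, 2022.
- [Mar13] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.
- [Mon74] U. Montanari. Networks of constraints: Fundamental properties and applications to picture processing. *Inf. Sci.* 7, 1974.
- [PW97] J.-É. Pin, P. Weil. Polynomial closure and unambiguous product. *Theory Comput. Syst.* 30, 1997.
- [RBV17] M. Romero, P. Barceló, M. Y. Vardi. The homomorphism problem for regular graph patterns. *Proc. LICS*, 2017.
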